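\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem statement}
\newtheorem{remark}{Remark}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\title{Accuracy versus Actuator Wear for Fully Actuated Robots:\\ Sharp Competitive Ratios for the Total Variation of the Torque}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total variation (TV) of the torque is a common measure of actuator wear. This paper determines how close feedback can come to the least TV possible for the disturbance that actually occurs. The plant is fully actuated, with known dynamics, exactly measured state, a bounded matched disturbance, and sufficiently large torque and velocity limits. The Four Wheeled Mecanum Robot (FWMR) is the main example. The controller must keep every component of the tracking error within $K\eps$ after a prescribed time. Its TV is compared, up to a constant wear rate and an additive constant, with that of any input that knows the whole disturbance in advance and attains accuracy $\eps$. For every non-integer $K$, we find the order of the best ratio achievable by a deterministic causal controller as $\eps\to0$. For the FWMR it is $\eps^{-1/2},\eps^{-1/3},\eps^{-1/5},\eps^{-1/6},\eps^{-1/8},\dots$ on the successive intervals $0<K<1$, $1<K<2,\dots$. The ratio stays bounded if and only if $K$ grows at least like $\log(1/\eps)$. An explicit controller with continuous, bounded torque attains these orders.
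\end{abstract}

\noindent\textbf{Keywords:} Nonlinear control; Mobile robots; Chattering; Total variation; Competitive analysis

\section{Introduction}

A robot that tracks a trajectory accurately under disturbances must keep changing its torques, and these changes wear its actuators. The total variation (TV) of the input is used to quantify this in controller tuning \cite{skogestad}, and related measures are used in the analysis of chattering \cite{levant}. Continuous finite-time laws are developed in \cite{bhat}, and funnel controllers that enforce a prescribed error bound in \cite{funnel}. Optimal worst-case orders of accuracy under sampling are obtained in \cite{zapf}. For the Four Wheeled Mecanum Robot (FWMR), Anil, Pandey and Gajbhiye \cite{source} propose a finite-time backstepping law and study by simulation how its parameters trade TV against settling time and disturbance tolerance. Their study raises a question about all controllers: how much of the wear is really needed to reach a given accuracy in a given time?

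A worst-case answer says little. For a second-order plant, linear feedback attains accuracy $\eps$ with wear $O(\eps^{-1/2})$ per unit time (Lemma~\ref{lem:linear}). It can spend this much on a small vibration that requires no reaction at all. We therefore compare the controller, on each individual disturbance, with the best input chosen in hindsight. As is customary in competitive analysis \cite{sleator}, the controller receives an extra resource, here an error tube $K$ times as wide.

The closest earlier results concern other dynamics or other costs. If the input sets the position directly, the play operator \cite{hysteresis} minimizes TV in a tube causally, up to an additive constant \cite{play}. Convex body chasing \cite{sellke} extends that setting to higher dimensions. Competitive control with dynamics is studied in \cite{shi,goel} for strongly convex or quadratic costs. Causal and non-causal pursuit of a Brownian path in a tube are compared in \cite{lifshits} for kinetic energy. Open-loop optimal control is regularized by TV in \cite{caponigro}. Online prediction of signals with a derivative of bounded variation is treated in \cite{baby}, where the predictor's own variation is not charged. To our knowledge, the competitive ratio for the TV of a torque under a hard error bound has not been determined before.

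We consider fully actuated systems of any order $r\ge2$ with known Lipschitz dynamics, exact state measurement, bounded matched disturbances and sufficiently large torque and velocity limits. Controllers are deterministic. The comparison allows a constant wear rate and an additive constant (Problem statement~\ref{prob}). The contributions are the following.
\begin{enumerate}
\item An explicit controller with continuous, bounded torque is constructed. It enters the tube by a prescribed time, and its TV is bounded in terms of the hindsight optimum for every admissible disturbance, reference and horizon.
\item A matching lower bound is proved for all causal controllers. For non-integer $K$ and $n=\lceil K\rceil$, the optimal ratio has order $\eps^{-1/p(n)}$, where
\begin{equation}\label{eq:p}
p(n)=r\lceil n/2\rceil+\lfloor n/2\rfloor .
\end{equation}
\item A bounded ratio is shown to be possible exactly when $K$ is at least of order $\log(1/\eps)$.
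\item On the scalar integrator chain with $K\ge1$, every continuous memoryless law that vanishes at the origin is shown to have ratio at least of order $\eps^{-1/r}/K$. Tuning the gains or exponents of such a law therefore cannot reach the optimum when $K>1$.
\end{enumerate}
Section~\ref{sec:prelim} collects two estimates and Section~\ref{sec:model} states the model and the problem. Section~\ref{sec:theory} contains the controller and the main theorems. Section~\ref{sec:cases} discusses special cases, and Section~\ref{sec:concl} concludes.

\section{Mathematical preliminaries}\label{sec:prelim}

\textit{Notations:} An integer $r\ge2$ is fixed, and $|\cdot|$ is the maximum norm. The essential supremum norm and essential oscillation on an interval $I$ are $\|\cdot\|_I$ and $\osc_I$. The total variation $\TV(u,I)$ is summed over components. We put
\[
W(\varphi,I)=\TV(\varphi^{(r)},I),\qquad W(\varphi,t)=W(\varphi,(-\infty,t]).
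\]
A smooth nondecreasing function $\chi$ is fixed, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $r$. By \eqref{eq:p},
\[
p(2J)=(r+1)J,\qquad p(2J+1)=(r+1)J+r,\qquad n\le p(n)\le rn .
\]

The first lemma gives local forms of the classical Landau--Kolmogorov and Gagliardo--Nirenberg inequalities \cite{nirenberg}.

\begin{lemma}\label{lem:interp}
Let $I$ be a compact interval of length $\ell$. Let $\varphi\in W^{r,\infty}(I)$ stay within $M>0$ of a constant, and put $\omega=\osc_I\varphi^{(r)}$.
\begin{enumerate}
\item[a)] Some polynomial $q$ of degree at most $r$ satisfies $\|\varphi-q\|_I\le\omega\ell^r$. Moreover, $\|\varphi^{(j)}\|_I\le C(M\ell^{-j}+\omega\ell^{r-j})$ for $1\le j\le r$.
\item[b)] There is $C_0\ge2$ with the following property. If $\varphi$ changes by at least $\sigma>0$ between two points at distance at most $s$, and $\ell\ge C_0Ms/\sigma$, then $\omega\ge cM^{1-r}\sigma^rs^{-r}$.
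\item[c)] $\int_I|\dot\varphi|^{r+1}\le C\big(M^{r+1}\ell^{-r}+M^rW(\varphi,I)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $q^{(r)}$ be the essential infimum of $\varphi^{(r)}$, and match the lower derivatives at an endpoint. Then $\|(\varphi-q)^{(j)}\|_I\le\omega\ell^{r-j}$ for $0\le j\le r$. Since $q$ stays within $M+\omega\ell^r$ of a constant, Markov's inequality gives $\|q^{(j)}\|_I\le C\ell^{-j}(M+\omega\ell^r)$ for $j\ge1$.

b) Let $C\ge1$ be the constant in a), and put $C_0=2C$ and $\ell'=C_0Ms/\sigma$. Since $\sigma\le2M$, we have $s\le\ell'\le\ell$. Apply a) on a subinterval of length $\ell'$ containing the two points. This gives $\sigma/s\le\sigma/(2s)+C\omega(\ell')^{r-1}$, and the claim follows.

c) If $W(\varphi,I)\ell^r\le M$, use a). Otherwise, suppose first that $\varphi$ is smooth. Cut $I$ from the left into intervals $I'$ with $W(\varphi,I')|I'|^r=M$. Extend the last, incomplete piece to the left until it satisfies the same equation. Almost every point lies in at most two pieces. On each piece, a) gives $|\dot\varphi|\le CM/|I'|$, so
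\[
\int_{I'}|\dot\varphi|^{r+1}\le CM^{r+1}|I'|^{-r}=CM^rW(\varphi,I').
\]
Summation proves the smooth case. The general case follows by mollifying on interior subintervals, which increases neither $M$ nor the variation.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $\xi^{(r)}=v+\rho$ with zero initial state and $|\rho|\le\bar\rho$. For $\lambda>0$, the feedback $v=-\sum_{j<r}\binom rj\lambda^{r-j}\xi^{(j)}$ gives
\[
|\xi^{(j)}|\le2^j\lambda^{j-r}\bar\rho\quad(0\le j\le r),\qquad |v|\le3^r\bar\rho,\qquad|\dot v|\le2\cdot3^r\lambda\bar\rho .
\]
\end{lemma}

\begin{proof}
The closed loop is $(d/dt+\lambda)^r\xi=\rho$. The filters $1/(s+\lambda)$ and $s/(s+\lambda)$ have $L^\infty$ gains at most $1/\lambda$ and $2$. This bounds $\xi^{(j)}$, and the binomial theorem gives the other bounds.
\end{proof}

\section{Mathematical model of FWMR}\label{sec:model}

Let $\eta=(x,y,\theta)$ be the pose of the robot, with the heading lifted to $\mathbb R$, and let $\nu$ be its body velocity. The model in \cite{source} has the form
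\[
\dot\eta=Q^T\nu,\qquad \dot\nu=F(\eta)\nu+J_wM_w^{-1}(\tau+\tau_d).
\]
Here $Q=Q(\theta)$ is a rotation matrix, and $F$ depends smoothly and periodically on $\theta$ alone. The constant matrices $J_w\in\mathbb R^{3\times4}$ and $M_w\in\mathbb R^{4\times4}$ are the wheel Jacobian, of rank three, and the inertia matrix. The wheel torques and disturbances are $\tau,\tau_d\in\mathbb R^4$. Eliminating $\nu$ gives the case $r=2$ of
\begin{equation}\label{eq:plant}
\eta^{(r)}=f(\mathbf x)+G(\eta)(\tau+\tau_d),\qquad \mathbf x=(\eta,\dot\eta,\dots,\eta^{(r-1)}),
\end{equation}
with $f=(\dot Q^T+Q^TF)Q\dot\eta$ and $G=Q^TJ_wM_w^{-1}$. We study \eqref{eq:plant} for general $r$ and general dimensions.

\begin{assumption}\label{as:plant}
The matrix $G$ has a right inverse $G^\dagger$, and both are bounded and Lipschitz. The map $f$ is bounded and Lipschitz on every set on which $\dot\eta,\dots,\eta^{(r-1)}$ are bounded.
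\end{assumption}

The FWMR satisfies this with $G^\dagger=M_wJ_w^\dagger Q$. Fix a deadline $T>0$ and constants $\Upsilon,\Lambda>0$.

\begin{assumption}\label{as:data}
The data consist of a measurable disturbance $\tau_d$, a reference $\eta_d$ and an initial state. They satisfy $|\tau_d|\le\Upsilon$, $|\eta_d^{(j)}|\le\Upsilon$ for $1\le j\le r$, and $|\tilde\eta^{(j)}(0)|\le\Upsilon$ for $0\le j<r$, where $\tilde\eta=\eta-\eta_d$.
\end{assumption}

A solution $(\eta,\tau)$ of \eqref{eq:plant} is \emph{admissible} if $\tau,\dot\eta,\dots,\eta^{(r-1)}$ are bounded by $\Lambda$. A \emph{causal controller} is any deterministic rule that assigns to the data a solution on $[0,\infty)$ whose restriction to $[0,t]$ does not depend on the values of $\tau_d$ after $t$. It may use unlimited memory and know the whole reference.

\begin{problem}\label{prob}
Let $K,\eps>0$. A causal controller has \emph{ratio} $R\ge0$ if there is a constant $B$ such that the following holds for all data. Its solution is admissible, $|\tilde\eta(t)|\le K\eps$ for $t\ge T$, and
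\begin{equation}\label{eq:ratio}
\TV(\tau,[0,t])\le R\,\big(\TV(\tau^*,[0,t])+t\big)+B
\end{equation}
for every $t\ge0$ and every admissible solution $(\eta^*,\tau^*)$ on $[0,t]$ that has the same disturbance and satisfies $|\eta^*-\eta_d|\le\eps$ on $[T,t]$. Determine the infimum $R(K,\eps)$ of these ratios.
\end{problem}

The constant $B$ may depend on $\eps$, but not on the data or the horizon. The term $t$ covers the variation of $f$ and $G$ along admissible solutions. Replacing it by a fixed positive multiple of $t$ changes $R(K,\eps)$ by a bounded factor. Some such term is necessary (Remark~\ref{rem:background}).

\section{Theoretical developments}\label{sec:theory}

We first treat one channel in normalized units:
\begin{equation}\label{eq:chain}
e^{(r)}=u+d,\qquad |d|\le1,
\end{equation}
with zero initial state. Let $U$ and $-w$ be the $r$-fold integrals of $u$ and $d$, extended by zero to negative times. Then $e=U-w$, so the controller knows the past of $w$. A \emph{comparator on $[0,t]$} is a function $g\in W^{r,\infty}_{\rm loc}$ that vanishes for negative times and satisfies $|g-w|\le1$ on $[0,t]$. Its input is $g^{(r)}$, and its wear is $W(g,t)\in[0,\infty]$.

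The controller has two stages. The first removes a trend from $w$. The second follows the remainder by small steps and chooses how fast to carry out each step.

\medskip\noindent\textit{Trend removal.}
Choose $E\ge1$ so that every polynomial of degree at most $r$ that is bounded by $1$ at $0,1/r,\dots,1$ is bounded by $E$ on $[0,3]$. Put $A=E+3$, $s_0=0$ and $q_0=0$. For $i\ge1$, let $s_i$ be the first time after $s_{i-1}$ at which $|w-q_{i-1}|=A$. If there is none, put $s_i=\infty$ and stop. Otherwise put $I_i=[s_{i-1},s_i]$ and $\ell_i=|I_i|$. Let $q_i$ be the polynomial of degree at most $r$ that interpolates $w$ at $r+1$ equally spaced points of $I_i$, including its endpoints. The trend is the causal signal
\[
Y(t)=\sum_{i\ge1}(q_i-q_{i-1})(t)\,\chi\Big(\frac{t-s_i}{\ell_i}\Big).
\]
Restarting a polynomial fit when a residual test fails is a familiar idea; see \cite{baby}. The property needed here is the following.

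\begin{lemma}\label{lem:trend}
The function $Y$ is smooth, $|Y^{(r)}|\le C$, and $|\dot w-\dot Y|\le C_1$ for a constant $C_1\ge1$. Every comparator $g$ on $[0,t]$ satisfies
\[
W(Y,t)+\int_0^t|\dot g-\dot Y|^{r+1}\le C\,W(g,t).
\]
\end{lemma}

\begin{proof}
The polynomial $\pi_i=q_i-q_{i-1}$ interpolates $w-q_{i-1}$ on $I_i$. Hence $|\pi_i|\le EA$ on $[s_{i-1},s_i+2\ell_i]$, and $|\pi_i^{(j)}|\le C\ell_i^{-j}$ there by Markov's inequality. Put $M=(1+E)A+1$ and $s_{-1}=-\infty$. For $i\ge0$ with $s_i\le t$, it follows that
\begin{equation}\label{eq:fit}
|g-q_i|\le M\quad\text{between $s_{i-1}$ and $\min(s_{i+1},t)$.}
\end{equation}

\emph{Step 1: the comparator pays for the restarts.}
If $s_1<\infty$, put $I_0=[-\ell_1,0]$ and $\ell_0=\ell_1$. Then $q_0$ interpolates $w$ on $I_0$. Call $i\ge1$ \emph{short} if $\ell_i\le2\ell_{i-1}$; in particular, $1$ is short. We claim that every short $i$ with $s_i\le t$ satisfies
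\begin{equation}\label{eq:cert}
\omega:=\osc_{I_{i-1}\cup I_i}g^{(r)}\ge c\,\ell_i^{-r}.
\end{equation}
The function $g-q_{i-1}$ changes by at least $A-2\ge1$ across $I_i$. If $\ell_{i-1}\ge C_0M\ell_i$, then \eqref{eq:cert} follows from \eqref{eq:fit} and Lemma~\ref{lem:interp}b). Otherwise, Lemma~\ref{lem:interp}a) gives a polynomial $q$ of degree at most $r$ with $|w-q|\le1+\omega(3\ell_{i-1})^r$ on $I_{i-1}\cup I_i$. Interpolation reproduces $q$, so
\[
E+3=|w-q_{i-1}|(s_i)\le(1+E)\big(1+\omega(3\ell_{i-1})^r\big).
\]
Thus $\omega\ge c\ell_{i-1}^{-r}$, and \eqref{eq:cert} follows because $\ell_{i-1}<C_0M\ell_i$.

Taking $g=w$, for which $\omega\le2$, gives $\ell_i\ge c_1>0$ for short $i$. Every other interval is longer than its predecessor, so $\ell_i\ge c_1$ for all $i$. The sum defining $Y$ is therefore locally finite. An index that is not short has $\ell_i^{-r}\le\ell_{i-1}^{-r}/2$. Summing \eqref{eq:cert} now gives
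\[
S:=\sum_{i\ge1,\ s_i\le t}\ell_i^{-r}\le C\,W(g,t).
\]

\emph{Step 2: the piecewise polynomial fit.}
Let $\hat w=q_i$ on $[s_i,s_{i+1})$, and take its derivatives piecewise. For $i\ge1$, apply Lemma~\ref{lem:interp}c) to $g-q_i$ on the interval in \eqref{eq:fit}, whose length is at least $\ell_i$. For $i=0$, apply it on $[-s,\min(s_1,t)]$ and let $s\to\infty$. These intervals overlap at most twice, apart from endpoints. Hence
\[
\int_0^t|\dot g-\dot{\hat w}|^{r+1}\le C\big(S+W(g,t)\big).
\]
Lemma~\ref{lem:interp}a), applied to $w-q_i$ on subintervals of length $c_1$, also gives $|(w-\hat w)^{(j)}|\le C$ for $1\le j\le r$.

\emph{Step 3: the transitions.}
At time $s$, the difference $\hat w-Y$ is the sum of $\pi_i(s)\big(1-\chi((s-s_i)/\ell_i)\big)$ over the indices with $s_i\le s<s_i+\ell_i$. List them as $i_1>i_2>\cdots$. For $l\ge2$,
\[
\ell_{i_l}>s-s_{i_l}\ge\ell_{i_1}+\dots+\ell_{i_{l-1}},
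\]
so $\ell_{i_l}\ge2^{l-2}\ell_{i_1}$. Therefore $|(\hat w-Y)^{(j)}(s)|\le C\ell_{i_1}^{-j}$ for $1\le j\le r+1$. The set of times at which $i_1=i$ has measure at most $\ell_i$, and $\hat w^{(r+1)}=0$. It follows that
\[
W(Y,t)+\int_0^t|\dot{\hat w}-\dot Y|^{r+1}\le CS .
\]
Together with Steps 1 and 2 and the bound $\ell_{i_1}\ge c_1$, this proves all the claims.
\end{proof}

\noindent\textit{Scheduled steps.}
The design parameters are $\delta\in(0,1)$, an integer $n\ge2$ and a real number $b\ge2$. Put
\[
J=\lfloor n/2\rfloor,\quad a=n+1-2J,\quad L=b^J,\quad \sigma=\frac1{\lceil3/\delta\rceil},\quad k=2+\frac2\sigma,\quad\vartheta_0=\frac{\sigma}{2C_1}.
\]
Thus $a=1$ for even $n$ and $a=2$ for odd $n$. Let $\zeta=w-Y$, and let $\phi(s)=\dot\chi(s/L)/L$, a probability density on $[0,L]$. Define
\[
Z=\begin{cases}0,&n\text{ even},\\ \phi*\zeta,&n\text{ odd},\end{cases}\qquad z=\zeta-Z .
\]
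A quantized play operator $P$ follows $z$. It starts at $0$ and jumps by $\sigma$ towards $z$ whenever $|z-P|$ reaches $a+2\sigma$. Let $t_1<t_2<\cdots$ be the times of these steps and $\varsigma_i=\pm1$ their signs. Put $\Delta_i=t_i-t_{i-k}$ for $i>k$, and $\Delta_i=\infty$ otherwise. The control law is
\begin{equation}\label{eq:law}
\begin{gathered}
\vartheta_i=\vartheta_0\max\Big\{1,\frac{\min(\Delta_i,L)}b\Big\},\qquad
X(t)=\sigma\sum_{i\ge1}\varsigma_i\,\chi\Big(\frac{t-t_i}{\vartheta_i}\Big),\\
U=Y+Z+X,\qquad u=U^{(r)} .
\end{gathered}
\end{equation}
Thus, within fixed limits, the duration of a step is proportional to the time taken by the last $k$ steps. For $n=1$ we use instead the feedback of Lemma~\ref{lem:linear} with $\lambda^r=1/\delta$.

\subsection{Performance Analysis}

In this subsection and the next, constants may depend on $r$ and $\delta$, but not on $n$ or $b$. We write $p=p(n)$.

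\begin{theorem}\label{thm:upper}
Let $n\ge1$, $b\ge2$ and $\delta\in(0,1)$. For the plant \eqref{eq:chain}, the above controller has a continuous input with $|u|\le C$, and it keeps $|e|\le n-1+\delta n$. For every $t\ge0$ and every comparator $g$ on $[0,t]$,
\begin{equation}\label{eq:upper}
W(U,t)\le Cb^r\big(W(g,t)+b^{-p}t\big)+C .
\end{equation}
\end{theorem}

\begin{proof}
For $n=1$ we have $p=r$, and Lemma~\ref{lem:linear} gives the result. Let $n\ge2$.

Between consecutive steps of equal sign, $z$ changes by exactly $\sigma$ in their direction. Between consecutive steps of opposite signs, it changes by $2a+3\sigma$. Since $|\dot z|\le2C_1$ and $k\sigma=2+2\sigma$, we obtain
\begin{equation}\label{eq:steps}
t_{i+1}-t_i\ge\vartheta_0,\qquad \osc_{[t_{i-k},t_i]}z\ge2+2\sigma\quad(i>k).
\end{equation}
In particular, $U$ is smooth.

\emph{Accuracy.}
Call step $i$ \emph{pending} at time $s$ if $t_i\le s<t_i+\vartheta_i$. Let $y_1<y_2<\cdots$ be the ages $s-t_i$ of the pending steps. By \eqref{eq:steps}, $y_l\ge\vartheta_0$ for $l\ge2$. If step $i$ has such an age $y_l$, then $y_l<\vartheta_0\min(\Delta_i,L)/b$. As $\vartheta_0\le1$, this implies $y_l<\vartheta_0b^{J-1}$ and $\Delta_i>by_l$. The step of age $y_{l+k}$, if there is one, has index at most $i-k$. Hence $y_{l+k}>by_l$, and so
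\begin{equation}\label{eq:ages}
\vartheta_0b^j\le y_{2+jk}<\vartheta_0b^{J-1}
\end{equation}
whenever $y_{2+jk}$ exists. Thus at most $1+k(J-1)$ steps are pending. Since $e=(X-P)+(P-z)$ and $a+2(J-1)=n-1$,
\[
|e|\le\sigma+(2+2\sigma)(J-1)+a+2\sigma\le(1+3\sigma)(n-1)\le n-1+\delta n .
\]

\emph{Input bound.}
Only pending steps contribute to $X^{(r)}$, and each contributes at most $C\vartheta_i^{-r}$. The duration of a pending step exceeds its age and is at least $\vartheta_0$. By \eqref{eq:ages}, the contributions sum to at most $C$. Also $Z^{(r)}$ is either $0$ or $\phi^{(r-1)}*\dot\zeta$, which is bounded because $L\ge1$. With Lemma~\ref{lem:trend}, this gives $|u|\le C$.

\emph{Wear of fast steps.}
Put $\gamma=g-Y$ and $\mathcal E=\int_0^t|\dot\gamma|^{r+1}$. Then $|\zeta-\gamma|\le1$ up to time $t$, and $\mathcal E\le CW(g,t)$ by Lemma~\ref{lem:trend}. Let $\beta=|\dot\gamma|+\phi*|\dot\gamma|$ and $C_2=\int|\ddot\chi|\ge1$. Writing $\zeta=\gamma+(\zeta-\gamma)$ and using Young's convolution inequality, we have for both parities of $n$
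\[
|\dot\gamma-\dot Z|\le\beta+C_2/L,\qquad\int_0^t\beta^{r+1}\le2^{r+1}\mathcal E .
\]
Consider only steps with $t_i\le t$. Call a step \emph{fast} if $\Delta_i\le\sigma L/C_2$, and \emph{slow} otherwise. By \eqref{eq:steps}, $\gamma-Z$ has oscillation at least $2\sigma$ on $[t_{i-k},t_i]$. For a fast step, the integral of $\beta$ over this interval is therefore at least $\sigma$. H\"older's inequality gives
\[
\Delta_i^{-r}\le\sigma^{-r-1}\int_{t_{i-k}}^{t_i}\beta^{r+1}.
\]
These intervals overlap at most $k$ times, apart from endpoints. Writing $N_f$ and $N_s$ for the numbers of fast and slow steps, we get
\begin{equation}\label{eq:fast}
L^{-r}N_f\le\sum_{\rm fast}\Delta_i^{-r}\le C\mathcal E,\qquad
W(X,t)\le C\sum_{t_i\le t}\vartheta_i^{-r}\le Cb^r\big(\mathcal E+L^{-r}N_s\big).
\end{equation}
An interval of length $\sigma L/C_2$ contains at most $k$ slow steps. Hence each window $[jL,(j+1)L)$ contains at most $C$ of them.

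\emph{Even $n$.}
We have $N_s\le C(1+t/L)$, $L^{-r-1}=b^{-p}$ and $b\le L$. Thus \eqref{eq:fast} and Lemma~\ref{lem:trend} give \eqref{eq:upper}.

\emph{Odd $n$.}
Call a step \emph{outward} if it increases $|P|$. Every step changes $|P|$ by $\pm\sigma$, and $P(0)=0$. So at least half of the steps are outward. At the time $s$ of an outward step,
\[
2+2\sigma\le|z(s)|=\Big|\int\phi(v)\big(\zeta(s)-\zeta(s-v)\big)\,dv\Big|\le2+\int_{s-L}^s|\dot\gamma| .
\]
By H\"older's inequality, $\int_{s-L}^s|\dot\gamma|^{r+1}\ge cL^{-r}$. At most $CL^r\mathcal E$ windows therefore contain an outward step, and there are at most $CL^r\mathcal E$ slow outward steps. The same bound holds for $N_f$, and hence for the total number of steps. Now \eqref{eq:fast} gives $W(X,t)\le Cb^r\mathcal E$.

Finally, $Z^{(r+1)}=\phi^{(r)}*\dot\gamma+\phi^{(r+1)}*(\zeta-\gamma)$. Since $L^{-r}|\dot\gamma|\le L^{-r-1}+|\dot\gamma|^{r+1}$,
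\[
W(Z,t)\le CL^{-r}\int_0^t|\dot\gamma|+CL^{-r-1}t\le C\mathcal E+CL^{-r-1}t .
\]
For odd $n$ we have $L^{-r-1}=b^{r-p}$, and \eqref{eq:upper} follows.
\end{proof}

\subsection{Optimality Analysis}

A comparator can ignore one sudden displacement of $w$ by $2$, however fast it is. We use a sequence of such displacements, separated by rapidly shrinking pauses, and stop as soon as the controller reacts.

A \emph{test signal} starts at $0$ and consists of rests and of moves of unit duration of the form $w(t_0+s)=w(t_0)+\mu\chi(s)$, with $|\mu|\le2$. Its derivatives of orders $1,\dots,r+1$ are bounded by a constant depending only on $r$.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $\delta\in(0,1)$ and $b\ge3C_0/\delta$. Let $w\mapsto U\in W^{r,\infty}_{\rm loc}[0,\infty)$ be a deterministic causal rule with $|U-w|\le(1-\delta)n$ for every test signal. Then there are a test signal $w$ and a smooth comparator $g$ on $[0,\infty)$, with $|g^{(j)}|\le C$ for $1\le j\le r$, such that
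\begin{equation}\label{eq:lower}
W(U,[0,t])\ge c\,b^r\big(W(g,t)+n^{-2r-1}b^{-p}t\big)
\end{equation}
along a sequence of times $t\to\infty$.
\end{theorem}

\begin{proof}
Put $J=\lfloor n/2\rfloor$, $h_0=2nb^J$, and $h_j=2b^{J-j}$ for $1\le j\le J$. We build $w$ in rounds while observing $U$. Because the rule is deterministic and causal, this defines a single test signal. The comparator is chosen afterwards.

\emph{Staircases.}
Suppose that $w$ has just rested at a value $w_0$ for time $h_0$. Suppose also that, for a sign $\varsigma$, the current value of $U$ satisfies
\begin{equation}\label{eq:launch}
\varsigma(w_0-U)\ge(n-2J)(1-\delta/2).
\end{equation}
For $n=1$ this contradicts the error bound, so assume $J\ge1$. By symmetry take $\varsigma=1$. A staircase consists of phases $1,2,\dots$, at most $J$ in number. Phase $j$ lasts $h_j$. In its first unit of time $w$ rises by $2$, and then $w$ rests. The staircase stops at the end of the first phase in which $U$ has oscillation at least $\delta$. Such a phase exists, since otherwise the final value of $w-U$ would exceed
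\[
(n-2J)(1-\delta/2)+J(2-\delta)=n(1-\delta/2).
\]

Let $j$ be the stopping phase. We claim that, on the staircase together with the preceding rest,
\begin{equation}\label{eq:pay}
W(U,\cdot)\ge c\,b^rh_{j-1}^{-r}.
\end{equation}
If $j\ge2$, consider phase $j-1$ and the part of phase $j$ up to the time when its oscillation first reaches $\delta$. There $U$ stays within $\delta$ of its value at the junction. The interval has length at least $bh_j\ge C_0h_j$. Lemma~\ref{lem:interp}b), with $M=\sigma=\delta$ and $s=h_j$, gives \eqref{eq:pay}.

If $j=1$, consider the rest and phase $1$. There $|U-w_0|\le3n$, and $h_0=nbh_1\ge3C_0nh_1/\delta$. The same lemma, with $M=3n$, gives wear at least $cn^{1-r}h_1^{-r}\ge cb^rh_0^{-r}$. This proves \eqref{eq:pay}.

The comparator makes all its moves with rescaled copies of $\chi$. During the preceding rest it moves from its current value, which is within $1$ of $w_0$, to $w_0+1$. It stays at $w_0+2i-1$ during the rise in phase $i$. If $i<j$, it moves to $w_0+2i+1$ during the remainder of that phase, which lasts at least $h_i/2$. It does not move in phase $j$. Thus $|g-w|\le1$ throughout, with equality at the end, and its wear is at most
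\begin{equation}\label{eq:cheap}
C\sum_{i=0}^{j-1}h_i^{-r}\le Ch_{j-1}^{-r}.
\end{equation}
Every move lasts at least one unit of time, which gives the stated derivative bounds.

\emph{Rounds for even $n$.}
A round is a rest of length $h_0$ followed by a staircase. The right side of \eqref{eq:launch} is zero, so a suitable sign always exists.

\emph{Rounds for odd $n$.}
At the very beginning, move $w$ to $1$ and leave $g=0$; count this move in the first round. A round then starts with $g=x_0$ and $w=x_0\pm1$ for some $x_0$. It contains up to $\lceil4C_0n/\delta\rceil$ trials. In a trial, $w$ rests at $x_0+\varsigma$ for time $h_0$. If then $\varsigma(U-x_0)\le\delta/2$, condition \eqref{eq:launch} holds, and the round ends with a staircase in direction $\varsigma$. Otherwise $w$ moves to $x_0-\varsigma$. The comparator stays at $x_0$ during every trial that does not start a staircase.

If no trial starts a staircase, the comparator has no wear in that round. On the other hand, $U$ changes by at least $\delta$ between the ends of consecutive rests, which are at most $2h_0$ apart. Also $|U-x_0|\le2n$, and the round lasts at least $4C_0nh_0/\delta$. By Lemma~\ref{lem:interp}b), the wear of $U$ in the round is at least $cn^{1-r}h_0^{-r}$.

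\emph{Summation.}
Every round lasts between $h_0$ and $Cnh_0$. In a round without a staircase, $n$ is odd, and the wear of $U$ per unit time is at least
\[
cn^{-r}h_0^{-r-1}\ge cn^{-2r-1}b^{r-p}.
\]
In a round with a staircase, \eqref{eq:pay} and \eqref{eq:cheap} show that the wear of $U$ is at least $cb^r$ times that of $g$. Its wear per unit time is at least $cb^rn^{-1}h_0^{-r-1}\ge cn^{-2r-1}b^{r-p}$. Summing over rounds gives \eqref{eq:lower} at the end of each round.
\end{proof}

\begin{remark}\label{rem:background}
The parameter $b$ in Theorem~\ref{thm:lower} can be arbitrarily large. Hence no deterministic causal rule with a fixed error bound satisfies $W(U,[0,t])\le RW(g,t)+B$ for all test signals and comparators. This is why \eqref{eq:ratio} includes a term that grows with $t$.
\end{remark}

\subsection{Analysis of the Nonlinear System}

We now return to the torques in \eqref{eq:plant}. Constants may also depend on $f,G,G^\dagger,\Upsilon,T$ and $\Lambda$. They do not depend on $n$, $\eps$, $t$ or the data.

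\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:data} hold, and fix $\delta\in(0,1)$. For every sufficiently large $\Lambda$ there are $c,C,\eps_0>0$ such that, for $0<\eps\le\eps_0$ and every integer $1\le n\le\log(1/\eps)$,
\begin{align}
R(K,\eps)&\le C\eps^{-1/p(n)}&&\text{if }K\ge n-1+\delta n,\label{eq:mainup}\\
R(K,\eps)&\ge c\,\eps^{-1/p(n)}-C&&\text{if }K\le(1-\delta)n.\label{eq:mainlow}
\end{align}
The upper bound is attained with continuous torque and without future values of the reference.
\end{theorem}

\begin{proof}
Along an admissible solution, $f(\mathbf x)$, $G(\eta)$ and $G^\dagger(\eta)$ are bounded and Lipschitz in time, with uniform constants. We use this together with the product rule for total variation. We also use $n^{1+1/r}\eps\le C$ and $n\eps^{1-1/r}\le C$.

\emph{The controller.}
Define
\[
\psi(t)=\big(1-\chi(t/T)\big)\sum_{j<r}\tilde\eta^{(j)}(0)\frac{t^j}{j!},\qquad e=\tilde\eta-\psi,
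\]
and apply the torque
\begin{equation}\label{eq:torque}
\tau=G^\dagger(\eta)\big(u+\psi^{(r)}-f(\mathbf x)\big).
\end{equation}
Then $e$ has zero initial state and satisfies $e^{(r)}=u+d$, where $d=G(\eta)\tau_d-\eta_d^{(r)}$ is bounded by a constant $D$. Define $w$ from $d$ as before. Put $\delta'=\delta/3$ and $\eps'=(1+\delta')\eps$. In each channel use the controller of Theorem~\ref{thm:upper} with parameters $n$, $\delta'$ and
\[
b=\max\{2,\eps^{-1/(rp)}\},
\]
taking $\eps'$ as the unit of length and $h=(\eps'/D)^{1/r}$ as the unit of time. This gives $|u|\le C$ and
\[
|e|\le(n-1+\delta'n)\eps'\le(n-1+\delta n)\eps .
\]
Since $\psi=0$ after $T$, the accuracy requirement holds. Lemma~\ref{lem:interp}a), applied on $[t-1,t]$, bounds the intermediate derivatives of $e$. The resulting bounds on $\tau,\dot\eta,\dots,\eta^{(r-1)}$ do not involve $\Lambda$. The solution is therefore admissible when $\Lambda$ is large.

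The closed loop is well posed. For $n=1$ it is an ordinary differential equation that is Lipschitz in the state. For $n\ge2$, the signals $Y$ and $X$ are known functions of time between events, and $Z^{(r)}$ is a linear Volterra term with a smooth kernel. Events of each type are separated by a fixed positive time. The bounds above exclude finite escape.

\emph{The upper bound.}
As $b^{-p}/h\le C$, inequality \eqref{eq:upper} becomes
\begin{equation}\label{eq:physical}
\TV(\tau,[0,t])\le C\big(\TV(u,[0,t])+t\big)\le Cb^r\big(W(g,t)+t\big)+C
\end{equation}
for every $g\in W^{r,\infty}_{\rm loc}$ that vanishes for negative times and satisfies $|g-w|\le\eps'$ on $[0,t]$. We construct such a $g$ from a competitor $(\eta^*,\tau^*)$.

First apply Lemma~\ref{lem:linear} with $\rho=d$ and $\lambda^r=D/\eps$, and call its output $\xi_1$. The function $g_1=w+\xi_1$ satisfies $|g_1-w|\le\eps$, $|g_1^{(r)}|\le C$ and $|g_1^{(r+1)}|\le C\eps^{-1/r}$.

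On $[T,t]$ put $e^*=\eta^*-\eta_d$ and $u^*=f(\mathbf x^*)+G(\eta^*)\tau^*$. Then
\[
(e^*)^{(r)}=u^*+d+\rho,\qquad \rho=\big(G(\eta^*)-G(\eta)\big)\tau_d,\qquad|\rho|\le\bar\rho:=Cn\eps .
\]
Apply Lemma~\ref{lem:linear} from time $T$ with $\lambda^r=\bar\rho/(\delta'\eps)$. It gives $\xi$ and $v$ with $|\xi|\le\delta'\eps$ and $|\dot v|\le Cn^{1+1/r}\eps\le C$. The function $g_2=w+e^*-\xi$ satisfies $|g_2-w|\le\eps'$ and $g_2^{(r)}=u^*-v$.

Set $g=g_1$ up to time $T$, and $g=g_1+\chi(\cdot-T)(g_2-g_1)$ afterwards. Then $|g-w|\le\eps'$. The difference $g_2-g_1=e^*-\xi-\xi_1$ has uniformly bounded derivatives of orders $0,\dots,r$. Leibniz's rule therefore gives
\[
W(g,t)\le C\big(\TV(\tau^*,[0,t])+t+\eps^{-1/r}\big).
\]
Substitution in \eqref{eq:physical} proves \eqref{eq:mainup}, since $b^r\le2^r\eps^{-1/p}$.

\emph{The lower bound.}
Consider a controller with finite ratio $R$ and $K\le(1-\delta)n$. Take $\eta_d=0$ and zero initial state. Now put $h=(C_3\eps)^{1/r}$, and write $\bar\varphi(t)=\eps\varphi((t-T)/h)$ for the rescaling of a normalized signal $\varphi$. For a test signal $w$, choose
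\[
\tau_d=-G^\dagger(0)\mathbf e_1\,\bar w^{(r)},
\]
where $\mathbf e_1$ is the first coordinate vector. A large fixed $C_3$ ensures $|\tau_d|\le\Upsilon$. Also $|\dot\tau_d|\le C/h$. Every solution under this disturbance satisfies
\begin{equation}\label{eq:identity}
(\eta+\bar w\mathbf e_1)^{(r)}=f(\mathbf x)+G(\eta)\tau+\big(G(\eta)-G(0)\big)\tau_d .
\end{equation}
If the solution is admissible and $|\eta|\le n\eps$ after $T$, the last term is Lipschitz in time with constant $C(1+n\eps/h)\le C$.

Define $U$ by $\bar U=\eta_1+\bar w$ for $t\ge T$, using the controller's solution. This is a causal rule as in Theorem~\ref{thm:lower}. By \eqref{eq:identity},
\[
W(\bar U,[T,t])\le C\big(\TV(\tau,[0,t])+t\big).
\]
Choose $b$ by $n^{-2r-1}b^{-p}=h$. Since $p\ge n$, we have $n^{1/p}\le2$, and so $b^r\ge c\eps^{-1/p}$. If $b<3C_0/\delta$, then \eqref{eq:mainlow} holds trivially after increasing $C$. Otherwise take $w$ and $g$ from Theorem~\ref{thm:lower}.

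Put $\eta^*=(\bar g-\bar w)\mathbf e_1$, and solve \eqref{eq:identity} for $\tau^*$ using $G^\dagger(\eta^*)$. Then $|\eta^*|\le\eps$ and $|(\eta^*)^{(j)}|\le C\eps h^{-j}\le C$ for $1\le j\le r$, with constants that do not involve $\Lambda$. This solution starts from the same state as the controller's and is admissible for large $\Lambda$. By \eqref{eq:identity}, it satisfies $\TV(\tau^*,[0,t])\le C(W(\bar g,t)+t)$.

Rescaling multiplies wear by $\eps h^{-r}=1/C_3$. Hence \eqref{eq:lower} gives
\[
\TV(\tau,[0,t])\ge cb^r\big(\TV(\tau^*,[0,t])+t\big)-Ct
\]
along a sequence $t\to\infty$. Comparison with \eqref{eq:ratio} yields $R\ge cb^r-C$.
\end{proof}

\begin{corollary}\label{cor:exact}
Under Assumptions~\ref{as:plant} and~\ref{as:data}, let $K>0$ be a fixed non-integer, and let $\Lambda$ be sufficiently large depending on $K$. Then $R(K,\eps)=\Theta\big(\eps^{-1/p(\lceil K\rceil)}\big)$ as $\eps\to0$.
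\end{corollary}

\begin{proof}
Take $n=\lceil K\rceil$, and choose $\delta$ so small that $n-1+\delta n\le K\le(1-\delta)n$.
\end{proof}

\begin{corollary}\label{cor:log}
Under Assumptions~\ref{as:plant} and~\ref{as:data}, let $\Lambda$ be sufficiently large, and let $K(\eps)$ be any positive function. Then $R(K(\eps),\eps)$ stays bounded as $\eps\to0$ if and only if
\[
\liminf_{\eps\to0}\frac{K(\eps)}{\log(1/\eps)}>0 .
\]
\end{corollary}

\begin{proof}
Take $\delta=1/2$. If $K\ge\kappa\log(1/\eps)$ with $0<\kappa\le1$, apply \eqref{eq:mainup} with $n=\lfloor\frac\kappa2\log(1/\eps)\rfloor$. Then $\eps^{-1/p}\le\eps^{-1/n}$ is bounded. If $K/\log(1/\eps)\to0$ along a sequence, apply \eqref{eq:mainlow} with $n=\lceil2K\rceil$. Then $\eps^{-1/p}\ge\eps^{-1/(rn)}\to\infty$.
\end{proof}

\section{Case studies and Discussions}\label{sec:cases}

\subsection{Case 1: The mecanum robot}

For the FWMR, $r=2$ and $p(n)=\lceil3n/2\rceil$. Table~\ref{tab} lists the resulting ratios for the summed TV of the four wheel torques. Widening the tube between two consecutive integers changes only constants. Crossing an integer changes the exponent.

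\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$K$&$(0,1)$&$(1,2)$&$(2,3)$&$(3,4)$&$(4,5)$&$(5,6)$&$\gtrsim\log(1/\eps)$\\
\hline
Order of $R$&$\eps^{-1/2}$&$\eps^{-1/3}$&$\eps^{-1/5}$&$\eps^{-1/6}$&$\eps^{-1/8}$&$\eps^{-1/9}$&bounded\\
\hline
\end{tabular}
\caption{Optimal wear ratios for the FWMR.}\label{tab}
\end{table}

\subsection{Case 2: Memoryless feedback}

The controller \eqref{eq:law} uses memory. The next result shows what is lost without it. It covers proportional--derivative laws, the continuous finite-time laws of \cite{bhat}, and their variants with continuous dead zones or saturations.

\begin{proposition}\label{prop:static}
Apply $u=\Phi(e,\dots,e^{(r-1)})$ to the scalar plant \eqref{eq:chain}, where $\Phi$ is continuous and $\Phi(0)=0$. Suppose that every solution from rest with $|d|\le1$ satisfies $|e|\le K$, where $K\ge1$. Then some such solution has
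\[
\liminf_{t\to\infty}\frac{\TV(u,[0,t])}{t}\ge\frac cK,\qquad c=c(r)>0,
\]
although a comparator for its disturbance has $\sup_tW(g,t)<\infty$.
\end{proposition}

\begin{proof}
On $[0,1]$ put $\varphi(t)=\mu\big(\chi(2t)-\chi(2t-1)\big)$, with $\mu\in(0,1]$ fixed so that $|\varphi^{(r)}|\le1/2$. Any path from rest with $|e^{(r)}|\le1/2$, along which $|\Phi|\le1/2$, is a solution for the disturbance $d=e^{(r)}-\Phi$.

Let $\Omega(j,s)$ be the oscillation of $\Phi$ along the loop $e=j\mu+s\varphi$, and put $\Omega_0=\mu/(4K)$. There are at most $2K/\mu$ integers $j$ in $[0,K/\mu]$. Suppose that $\Omega(j,1)\le\Omega_0$ for all of them. Concatenating the rising halves of these loops then keeps $|\Phi|\le1/2$ and drives $e$ beyond $K$, which is impossible.

So there is a first such $j$ with $\Omega(j,1)>\Omega_0$. By continuity, $\Omega(j,s)=\Omega_0$ for some $s\in(0,1)$. Climb to $j\mu$ along the earlier half-loops, and then repeat this loop forever. Along this path $|\Phi|\le(j+1)\Omega_0\le1/2$, and each period costs at least $\Omega_0$.

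The disturbance is eventually $1$-periodic. Taking the mean-zero periodic primitive of a mean-zero $1$-periodic function at least halves its supremum norm. Hence $w$ is eventually a polynomial of degree at most $r$ plus a function bounded by $2^{1-r}\le1$. Take the comparator $w+\xi$ given by Lemma~\ref{lem:linear} with $\rho=d$ and $\lambda=1$, and blend it into that polynomial using $\chi$. The result has finite total wear.
\end{proof}

With a fixed disturbance bound and accuracy $\eps$, one unit of normalized time has order $\eps^{1/r}$. The ratio of such a law is therefore at least $c\eps^{-1/r}/K$. For the double integrator with $K=\log(1/\eps)$, this is $c\eps^{-1/2}/\log(1/\eps)$, whereas the ratio in Corollary~\ref{cor:log} is bounded.

The law of \cite{source} is also memoryless. It contains a term of size $\|\tilde\eta\|^{\alpha-1}\|\dot{\tilde\eta}\|$ with $\alpha<1$, which is unbounded near states with $\tilde\eta=0$ and $\dot{\tilde\eta}\ne0$. Proposition~\ref{prop:static} therefore does not apply to it literally.

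\subsection{Guidelines for choosing the parameters}

The three main parameters have separate roles. The integer $n$ fixes the width of the tube. The parameter $b$ fixes the factor $b^r$ that multiplies the unavoidable wear in \eqref{eq:upper}, and increasing it lowers the background rate $b^{r-p}$ when $n\ge2$. The deadline $T$ enters the controller only through $\psi$. For $r=2$, the variation of $\ddot\psi$ is at most $C(|\tilde\eta(0)|T^{-2}+|\dot{\tilde\eta}(0)|T^{-1})$, and this cost is paid once. No information on the smoothness or frequency content of the disturbance is needed.

\section{Conclusions}\label{sec:concl}

For fully actuated systems with known dynamics and sufficiently large torque and velocity limits, the optimal ratio of causal wear to hindsight wear, in the sense of \eqref{eq:ratio}, has order $\eps^{-1/p(\lceil K\rceil)}$ for every non-integer $K$. A logarithmic loss of accuracy is necessary and sufficient for a bounded ratio, and an explicit controller attains these bounds. The analysis assumes exact state measurement, componentwise error bounds and deterministic controllers. The constants have not been optimized, and no experiments are reported. The exact order at integer $K$, Euclidean error tubes and measurement noise remain to be treated.

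\end{document}
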